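\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Esyn}{\mathcal E_{\mathrm{syn}}}
\newcommand{\Eco}{\mathcal E_{\mathrm{co}}}
\newcommand{\Elin}{\mathcal E_{\mathrm{lin}}}
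\allowdisplaybreaks

\title{\bfseries Sharp Coupling Lower Bounds for\\ Moreau--Yosida Unadjusted Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely the Moreau--Yosida unadjusted Langevin algorithm (MYULA) can follow the Langevin diffusion for $\pi\propto e^{-f-g}$ on $\R^d$, where $f$ is smooth and $1$-strongly convex and $g$ is convex and $G$-Lipschitz. Xin and Zhang bounded the shared-noise error at step size $h$ by $O(h)+\widetilde O(h^{3/4})$. We prove that no co-adapted coupling improves the exponent $3/4$, already for the lasso, although the invariant laws are only $\widetilde O(h)$ apart. For well-conditioned $f$, $G=1$, and smoothing parameters between $2h$ and $\sqrt h/8$, the worst-case error of the best such coupling is
\[
\Theta\bigl(\sqrt d\,h+d^{1/4}h^{3/4}\bigr).
\]
The upper bound removes a factor $\sqrt d$ and all logarithms from the known coefficient of $h^{3/4}$. The extremal penalty is the support function of a spherical code. For $1\le G\le\sqrt d$, it also shows that approximating the nonsmooth diffusion to small accuracy $\varepsilon$ takes $\Theta(G^{4/3}d^{1/3}\varepsilon^{-4/3})$ nonadaptive linear measurements of the noise. MYULA attains this bound.
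\end{abstract}

\tableofcontents

\section{Introduction}

Bayesian models with $\ell_1$ or total-variation priors lead to targets
\[
\pi(\mathrm dx)\propto\exp\{-f(x)-g(x)\}\dd x,\qquad x\in\R^d,
\]
in which $g$ is convex and $G$-Lipschitz but has kinks. We take $f$ to be $1$-strongly convex and $L_f$-smooth. MYULA \cite{DMP} samples such targets by running the Euler scheme, with step $h$, on the potential $f+g_\lambda$, where $g_\lambda$ is the Moreau envelope.

Xin and Zhang \cite{XZ} drive MYULA and the stationary diffusion for $f+g_\lambda$ by one Brownian motion. They bound the long-run $L^2$ distance between the two processes by
\begin{equation}\label{eq:XZ}
C\bigl[R\sqrt{L_f}+L_f\sqrt d\bigr]h+C\bigl[G\sqrt R+(G+L_f\sqrt d)\sqrt G\,d^{1/4}\ell_{h,\lambda}^2\bigr]h^{3/4}.
\end{equation}
Here $R\asymp G+(\sup\tr\nabla^2f)^{1/2}$ and $\ell_{h,\lambda}$ is a logarithm. This gives a sampling complexity of $\widetilde O(\varepsilon^{-4/3})$. By a different method, they later showed that the invariant laws are only $\widetilde O(h)$ apart \cite{XZ2}. One might therefore expect to remove the $h^{3/4}$ term from \eqref{eq:XZ} by coupling the noises more cleverly, or by using a better integrator. We show that neither is possible, and we identify the correct coefficient.

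\paragraph{Main result.}
The coefficient of $h^{3/4}$ in \eqref{eq:XZ} has two parts. The second can be removed (Theorem~\ref{thm:upper}). The first, $G\sqrt R$, is necessary in two senses.

Theorem~\ref{thm:co} concerns couplings. For a suitable penalty, every co-adapted coupling of MYULA with the diffusion has error at least $c(1+G^2)^{-1/2}G\sqrt R\,h^{3/4}$. The exponent $3/4$ is also optimal for each fixed non-affine polyhedral penalty. For $G=1$ and $L_f\le2$, the worst-case coefficient of $h^{3/4}$ is exactly of order $d^{1/4}$, whereas \eqref{eq:XZ} gives $d^{3/4}\ell_{h,\lambda}^2$.

Theorem~\ref{thm:lin} concerns integrators. For the same penalty, every method that reads $N$ prescribed linear functionals of the Brownian path has error at least $cG\sqrt R\,N^{-3/4}$. Thus the term $G^{4/3}R^{2/3}\varepsilon^{-4/3}$ in \cite[Theorem~5.2]{XZ} is the exact order of the cost of following a trajectory nonadaptively.

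These are lower bounds on distances between processes. They do not bound the distance between invariant laws.

\paragraph{Proof approach.}
All the bounds are governed by the mean-square change of $\nabla g_\lambda$ along the diffusion in time $t$, which is at most $CG^2R\sqrt t$ \cite{XZ}. We show that the support function of a maximal spherical code attains this estimate in every dimension. A spectral argument then shows that one step of the diffusion, even after Poisson correction, does not have the covariance of an Euler step. Every co-adapted coupling therefore injects fresh error at each step.

The main difficulty is that the kinks also contract the error, at a rate that can reach $1/\lambda$, and a coupling could try to place its error where this contraction acts. A dyadic argument over time lags shows that a co-adapted coupling gains at most a factor $C(1+G^2)$ in mean square. For integrators, we test the solution against fine-scale Haar coefficients of the noise.

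Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:prelim}--\ref{sec:results} contain the definitions and statements, and Sections~\ref{sec:main}--\ref{sec:spectral} the proofs.

\section{Related Work}\label{sec:related}

\paragraph{Poisson correctors and MYULA.}
The corrector used below is due to Pedrotti and Whalley \cite{PW}. Xin and Zhang introduced the averaged Moreau curvature in \cite{XZ0} and combined it with the corrector in \cite{XZ}. We use their stationary estimates, and replace their two-point curvature bound by a Bregman inequality. Their later bound on the Wasserstein bias \cite[Theorem~3.4]{XZ2} is $\widetilde O(R^2h)$. It holds under a stronger step-size condition, which for a fixed model is satisfied by $\lambda=h^{3/4}$ and small $h$. It compares stationary densities and does not couple the dynamics. Sharp dimension dependence for midpoint methods on smooth targets is studied in \cite{CCLZ}.

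\paragraph{Strong approximation with discontinuous drift.}
The closest lower bound is that of M\"uller-Gronbach and Yaroslavtseva \cite{MY}, extended by Ellinger \cite{El}. It shows that $3/4$ is the best order for scalar equations with a jump in the drift, among methods using fixed point values of the noise. Time integrals are allowed in \cite{EMY}, for scalar H\"older drift. Theorem~\ref{thm:lin} allows arbitrary linear functionals and determines the dependence on $d$ and $G$. Adaptive observation is outside its scope, and can reach order one for piecewise smooth scalar equations \cite{Ya}. For the Euler scheme, order almost $3/4$ in the scalar case appears in \cite{NS}, and multidimensional rates under Sobolev conditions appear in \cite{DGL}.

\paragraph{Other couplings.}
Changing the coupling can improve the order of a scheme. For multiplicative noise this has been achieved by rotating the Brownian motion \cite{CMT} and by pathwise transport \cite{AJK}. A lower bound for shared noise therefore does not imply one for other couplings. Shared noise is the optimal bicausal coupling between two scalar diffusions under suitable conditions \cite{BKR}. Limitations of Markovian couplings for the mixing of kinetic Langevin dynamics are proved in \cite{BCS}. We know of no earlier bound like Theorem~\ref{thm:co}, even for $d=1$.

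\paragraph{Borrowed ideas.}
Our example is inspired by Nazarov's use of polytopes with very many facets to maximize Gaussian perimeter \cite{Na}. Bounding a transport cost from below by a covariance mismatch is classical \cite{Ge}. The second-moment step in Lemma~\ref{lem:lag} is Khasminskii's argument.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean or Frobenius norm and inner product. The operator and nuclear norms are $|\cdot|_\op$ and $|\cdot|_*$, so that $|\ip MN|\le|M|_\op|N|_*$. For a vector field, $\nabla\phi$ is the Jacobian matrix. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable, or the $L^2(\pi_\lambda)$ norm of a field, with $\pi_\lambda$ defined in Section~\ref{sec:setup}. The inner product of $L^2(\pi_\lambda)$ is $\ip\cdot\cdot_\lambda$. Positive constants $c,C$, and those implicit in $\asymp$, are universal unless they carry a subscript.

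\subsection{Moreau--Yosida regularization and Bregman divergences}

Let $g$ be convex and $G$-Lipschitz, and let $g_\lambda(x)=\min_y\{g(y)+|x-y|^2/(2\lambda)\}$. Put $b=\nabla g_\lambda$, and let $H=\nabla b$ be the weak Hessian. The following facts are standard:
\begin{equation}\label{eq:moreau}
|b|\le G,\qquad 0\preceq H\preceq\lambda^{-1}I,\qquad b(x)\in\partial g(x-\lambda b(x)),\qquad 0\le g-g_\lambda\le\lambda G^2/2.
\end{equation}
The inclusion determines $b(x)$ uniquely.

For a convex function $U$, set $D_U(z,x)=U(z)-U(x)-\ip{\nabla U(x)}{z-x}\ge0$. The three-point identity \cite{CT} reads
$\ip{\nabla U(x)-\nabla U(y)}{z-y}=D_U(z,y)+D_U(y,x)-D_U(z,x)$.
Taking $z=x-v$ gives
\begin{equation}\label{eq:three}
\ip{\nabla U(x)-\nabla U(y)}{v}\le\ip{\nabla U(x)-\nabla U(y)}{x-y}+D_U(x-v,x).
\end{equation}
The last term does not involve $y$.

\section{Problem Setup and Standing Assumptions}\label{sec:setup}

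\begin{assumption}\label{ass}
The function $f\in C^2(\R^d)$ satisfies $I\preceq\nabla^2f\preceq L_fI$. The function $g:\R^d\to\R$ is convex and $G$-Lipschitz, with $G>0$.
\end{assumption}

This assumption is in force throughout. A strong convexity constant $m\ne1$ is handled by rescaling: multiply distances by $\sqrt m$, and replace $(L_f,G,R,h,\lambda)$ by $(L_f/m,G/\sqrt m,R/\sqrt m,mh,m\lambda)$. As in \cite{XZ}, put
\[
U=f+g_\lambda,\qquad\pi_\lambda\propto e^{-U},\qquad L_\lambda=L_f+\lambda^{-1},\qquad R=\tfrac12\bigl(G+\sqrt{G^2+4\tau_f}\bigr),
\]
where $\tau_f=\sup\tr\nabla^2f\ge d$. Note that $\max\{G,\sqrt{\tau_f}\}\le R\le G+\sqrt{\tau_f}$. The stationary diffusion and MYULA are
\begin{align}
\mathrm dX_t&=-\nabla U(X_t)\dd t+\sqrt2\dd B_t,\qquad X_0\sim\pi_\lambda,\label{eq:sde}\\
\widehat X_{k+1}&=\widehat X_k-h\nabla U(\widehat X_k)+\sqrt2\,\widehat\beta_{k+1},\qquad\widehat\beta_{k+1}\sim N(0,hI).\label{eq:myula}
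\end{align}
For $\lambda=0$, equation \eqref{eq:sde} is read with $\pi_0=\pi$ and a Borel selection $\nabla g$ of $\partial g$. It has a unique strong solution by \cite{Ve} and localization. Unless stated otherwise, $\lambda>0$.

Let $P_t=e^{-tA}$ be the reversible semigroup of \eqref{eq:sde}, acting entrywise on fields. Let $\nu_\phi$ be the spectral measure of $A$ at a field $\phi$, summed over entries \cite{BGL}. Then
\begin{equation}\label{eq:spec}
\begin{gathered}
\Gamma_\phi(t):=\E|\phi(X_t)-\phi(X_0)|^2=2\int(1-e^{-tr})\,\nu_\phi(\mathrm dr),\\
\ip{\nabla q_1(A)\phi}{\nabla q_2(A)\phi}_\lambda=\int r\,q_1(r)q_2(r)\,\nu_\phi(\mathrm dr),
\end{gathered}
\end{equation}
the second identity for Lipschitz $\phi$ and bounded $q_1,q_2$. We abbreviate $\Gamma=\Gamma_b$ and $\nu=\nu_b$. From \cite[Lemmas~7.1 and~7.6]{XZ} we take, for all $\lambda,t>0$,
\begin{equation}\label{eq:stationary}
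\|\nabla U\|\le R,\qquad\E_{\pi_\lambda}\tr H\le GR,\qquad\Gamma(t)\le CG^2R\sqrt t.
\end{equation}

\begin{definition}[Coupling errors]
A \emph{co-adapted coupling} is a pair of sequences $(X_{kh})$ and $(\widehat X_k)$, adapted to a filtration $(\F_k)$, with $X_0\sim\pi_\lambda$ and $\widehat X_0\in L^2$. Given $\F_k$, the law of $X_{(k+1)h}$ must be $P_h(X_{kh},\cdot)$, and the law of $\widehat\beta_{k+1}$ in \eqref{eq:myula} must be $N(0,hI)$. The error of the coupling is
\[
\limsup_{k\to\infty}\|X_{kh}-\widehat X_k\|.
\]
Let $\Eco(h,\lambda)$ be the infimum of this error. Let $\Esyn(h,\lambda)$ be the error of the \emph{shared-noise coupling}, in which $\widehat X_0=X_0$ and $\widehat\beta_{k+1}=B_{(k+1)h}-B_{kh}$.
\end{definition}

Reflection, maximal, and stepwise optimal-transport couplings are all co-adapted, as is any history-dependent choice among them.

\begin{definition}[Minimal error from linear measurements]
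Let $\F_0$ be a $\sigma$-field independent of $B$, with $X_0$ being $\F_0$-measurable. An \emph{$N$-measurement method} fixes $u_1,\dots,u_N\in L^2[0,1]$ and outputs a vector $\widetilde X$ that is measurable with respect to $\F_0$ and the vectors $\int_0^1u_j\dd B\in\R^d$. For $\lambda\ge0$, let $\Elin(N,\lambda)$ be the infimum of $\|X_1-\widetilde X\|$ over all such methods.
\end{definition}

Such a method knows $f$ and $g$ and has unlimited computing power. It may use nonuniform grids, time integrals, or Fourier coefficients. By conditioning, lower bounds also cover $u_j$ drawn independently of $(X_0,B)$, as in randomized midpoint schemes. Applying the definition to the time interval $[kh-1,kh]$ gives
\begin{equation}\label{eq:compare}
\Esyn(h,\lambda)\ge\Elin(\lceil1/h\rceil,\lambda).
\end{equation}

\begin{definition}[The extremal penalty]
Let $\mathcal C$ be an inclusion-maximal subset of the unit sphere of $\R^d$ whose points are at mutual distance at least $1$. Set
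\[
g_\star(x)=G\max_{a\in\mathcal C}\ip ax.
\]
\end{definition}

This function is convex and $G$-Lipschitz. For $d=1$ it is $G|x|$.

\section{Main Results}\label{sec:results}

\begin{theorem}[Shared-noise upper bound]\label{thm:upper}
If $hL_\lambda\le1$, the shared-noise coupling satisfies
\[
\sup_{k\ge0}\|X_{kh}-\widehat X_k\|\le CR\sqrt{L_f+G^2}\;h+CG\sqrt R\;h^{3/4}.
\]
\end{theorem}

\begin{theorem}[Lower bound for all co-adapted couplings]\label{thm:co}
Let $f(x)=|x|^2/2$, $hL_\lambda\le1$, and $8G\lambda\le\sqrt h$.
\begin{enumerate}
\item[(a)] If $g=g_\star$ and $R\sqrt h\le c\min\{1,G^2\}$, then
\[
\Eco(h,\lambda)\ge\frac{c\,G\sqrt R}{\sqrt{1+G^2}}\;h^{3/4}.
\]
\item[(b)] If $g$ is a maximum of finitely many affine functions and is not affine, then $\Eco(h,\lambda)\ge c_gh^{3/4}$ whenever $h\le c_g$.
\end{enumerate}
\end{theorem}

Part (b) covers the lasso and anisotropic total variation. With the tuning $\lambda=\varepsilon/G^2$ of \cite{XZ} and small $\varepsilon$, it shows that $\Eco\le\varepsilon$ forces $h\le C_g\varepsilon^{4/3}$. With $\lambda=h^{3/4}$, comparison with \cite{XZ2} shows that every co-adapted coupling overestimates the Wasserstein bias by a factor of at least $h^{-1/4}$, up to logarithms.

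\begin{theorem}[Lower bound for all nonadaptive integrators]\label{thm:lin}
Let $f(x)=|x|^2/2$ and $g=g_\star$, with $G\le c\sqrt d$. If $N\ge Cd(1+G^{-4})$ and $0\le\lambda\le c/(G\sqrt N)$, then
\[
\Elin(N,\lambda)\ge c\,G\sqrt R\;N^{-3/4}.
\]
\end{theorem}

By \eqref{eq:compare}, the coefficient $G\sqrt R$ in Theorem~\ref{thm:upper} is therefore sharp in both parameters.

\begin{corollary}[Exact worst-case rates]\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] For every $d\ge1$ and all $h,\lambda$ with $0<2h\le\lambda\le\sqrt h/8$,
\[
\sup\Eco(h,\lambda)\asymp\sup\Esyn(h,\lambda)\asymp\sqrt d\,h+d^{1/4}h^{3/4}.
\]
The suprema run over all $(f,g)$ satisfying Assumption~\ref{ass} with $L_f=2$ and $G=1$.
\item[(b)] Let $f(x)=|x|^2/2$, $1\le G\le\sqrt d$, and $N\ge Cd$. Then, over all convex $G$-Lipschitz $g$,
\[
\sup_g\Elin(N,0)\asymp G\,d^{1/4}N^{-3/4}.
\]
MYULA with $h=1/N$ and $\lambda=2h$ attains the upper bound.
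\end{enumerate}
\end{corollary}

\section{Proof of the Main Results}\label{sec:main}

We first set up the error recursion, then state five propositions and deduce the theorems. The propositions are proved in Sections~\ref{sec:bregman}--\ref{sec:spectral}.

\subsection{The corrected error}

The corrector of \cite{PW,XZ} is
\[
\chi=h\,\psi(hA)\nabla U,\qquad\psi(u)=\frac1{1-e^{-u}}-\frac1u\in[0,1],\qquad\psi(0)=\frac12.
\]
Since $(1-e^{-u})\psi(u)=\int_0^1(1-e^{-su})\dd s$, the vector
\begin{equation}\label{eq:M}
M_{k+1}=\int_0^h\{\nabla U(X_{kh})-\nabla U(X_{kh+s})\}\dd s+\chi(X_{(k+1)h})-\chi(X_{kh})
\end{equation}
has mean zero given the past up to time $kh$.

Put $\sigma^2=L_fR^2h^2+G^2Rh^{3/2}$. We have $|\nabla^2f|^2\le L_f\tau_f\le L_fR^2$, so \eqref{eq:spec} gives $\Gamma_{\nabla f}(t)\le2tL_fR^2$. Together with \eqref{eq:stationary}, this yields
\begin{equation}\label{eq:modU}
\Gamma_{\nabla U}(t)\le C\sigma^2/h,\qquad t\le h.
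\end{equation}
Now use Cauchy--Schwarz in \eqref{eq:M}, together with $\psi^2\le1$ and $(\psi(u)-\frac12)^2\le C(1-e^{-u})$. We obtain
\begin{equation}\label{eq:chi}
\|\chi\|\le hR,\qquad\Gamma_\chi(h)+\|M_{k+1}\|^2+\|\chi-\tfrac h2\nabla U\|^2\le Ch\sigma^2.
\end{equation}

For any co-adapted coupling, define
\[
Z_k=X_{kh}-\widehat X_k,\qquad Y_k=Z_k+\chi(X_{kh}),\qquad\Delta_k=\nabla U(X_{kh})-\nabla U(\widehat X_k),
\]
and define $\widetilde M_{k+1}$ by
\begin{equation}\label{eq:rec}
Y_{k+1}=Y_k-h\Delta_k+\widetilde M_{k+1}.
\end{equation}
For a fixed $k$, we may enlarge the space and draw the driving Brownian path on $[kh,(k+1)h]$ from its conditional law given $(X_{kh},X_{(k+1)h})$. Its increment $\beta_{k+1}$ is $N(0,hI)$ given $\F_k$, and
\begin{equation}\label{eq:Mtilde}
\widetilde M_{k+1}=M_{k+1}+\sqrt2(\beta_{k+1}-\widehat\beta_{k+1}),\qquad\E[\widetilde M_{k+1}\mid\F_k]=0.
\end{equation}
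For the shared-noise coupling we keep the original path, so $\widetilde M=M$. Finally, \eqref{eq:three} with $v=-4\chi(X_{kh})$ gives
\begin{equation}\label{eq:feedback}
-4\,\E\ip{\Delta_k}{\chi(X_{kh})}\le\E\ip{\Delta_k}{Z_k}+\omega,\qquad\omega:=\E D_U(X_0+4\chi(X_0),X_0).
\end{equation}

\subsection{The technical inputs}

\begin{proposition}[Bregman cost of the corrector]\label{prop:omega}
If $hL_f\le1$ and $0<\eta\le1$, then $\omega\le C\eta\sigma^2+C\eta^{-2}(L_f+G^2)R^2h^2$.
\end{proposition}

\begin{proposition}[Pathwise smoothing error]\label{prop:unsmoothed}
Let $X^0$ solve the unsmoothed equation with the same noise and the same initial point $X_0\sim\pi_\lambda$ as $X$. Then $\|X_t-X_t^0\|^2\le16G^3R\lambda^2$ for all $t$.
\end{proposition}

In the next three propositions, $f(x)=|x|^2/2$.

\begin{proposition}[Injected error persists]\label{prop:stable}
If $hL_\lambda\le1$ and $(1+G^2)h\le1/128$, every co-adapted coupling satisfies
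\[
\liminf_k\frac{\|\widetilde M_k\|^2}h\le C(1+G^2)\limsup_k\|Y_k\|^2+C\omega+CG^3Rh^2.
\]
\end{proposition}

We call $(g,\lambda,h)$ \emph{$\theta$-saturated} if $\Gamma(h)\ge\theta G^2R\sqrt h$, where $0<\theta\le1$. This says that the last bound in \eqref{eq:stationary} is attained at time $h$.

\begin{proposition}[Saturation]\label{prop:cross}
Let $8G\lambda\le\sqrt h$. If $hR^2\le1$, then $(g_\star,\lambda,h)$ is $\theta$-saturated for a universal $\theta$. If $g$ is as in Theorem~\ref{thm:co}(b) and $h\le c_g$, then $(g,\lambda,h)$ is $c_g$-saturated.
\end{proposition}

Define a scale $S$ and a small parameter $\delta$ by
\[
S=G^2R/\sqrt h,\qquad\delta=R\sqrt h\,(1+G^{-2}).
\]
Thus $h^2S=G^2Rh^{3/2}$. For $L_f=1$ and $\delta\le1$,
\begin{equation}\label{eq:delta}
\sqrt h\le\delta,\qquad G\sqrt h\le\delta,\qquad d\le(1+G^2)R^2=\delta S,\qquad\sigma^2\le2h^2S.
\end{equation}

\begin{proposition}[Consequences of saturation]\label{prop:sat}
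Let $(g,\lambda,h)$ be $\theta$-saturated, with $\delta\le c_\theta$.
\begin{enumerate}
\item[(a)] Every co-adapted coupling has $\|\widetilde M_k\|^2\ge c_\theta h^3S$ for all $k\ge1$.
\item[(b)] If $n=1/h$ is an integer, $G\le c_\theta R$, and $N\le c_\theta n$, then $\Elin(N,\lambda)^2\ge c_\theta h^2S$.
\end{enumerate}
\end{proposition}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Cocoercivity and $hL_\lambda\le1$ give $h|\Delta_k|^2\le\ip{\Delta_k}{Z_k}$. Squaring \eqref{eq:rec} and using \eqref{eq:feedback}, we get
\[
\|Y_{k+1}\|^2\le\|Y_k\|^2-\tfrac h2\,\E\ip{\Delta_k}{Z_k}+\tfrac h2\,\omega+\|M_{k+1}\|^2.
\]
Strong convexity gives $\E\ip{\Delta_k}{Z_k}\ge\|Z_k\|^2\ge\frac12\|Y_k\|^2-\|\chi\|^2$. By \eqref{eq:chi} and Proposition~\ref{prop:omega} with $\eta=1$,
\[
\|Y_{k+1}\|^2\le(1-h/4)\|Y_k\|^2+Ch\{\sigma^2+(L_f+G^2)R^2h^2\}.
\]
Iterate from $\|Y_0\|\le hR$, and use $\|Z_k\|\le\|Y_k\|+hR$.
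\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:co}]
By Proposition~\ref{prop:cross}, the triple $(g,\lambda,h)$ is $\theta$-saturated, with $\theta$ universal in (a) and depending on $g$ in (b). The hypotheses let us take $\delta$ as small as needed in terms of $\theta$. Combine Propositions~\ref{prop:sat}(a) and~\ref{prop:stable}, and bound $\omega$ by Proposition~\ref{prop:omega} with $\eta=\delta^{1/3}$. Using $G\le R$, $\|Y_k\|\le\|Z_k\|+hR$, and \eqref{eq:delta}, we obtain
\[
c_\theta h^2S\le C(1+G^2)\limsup_k\|Z_k\|^2+C\delta^{1/3}h^2S.
\]
For small $\delta$, the last term is absorbed on the left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $\lambda>0$, and let $\theta$ be the universal constant of Proposition~\ref{prop:cross}. Take $n=\lceil N/c_\theta\rceil$ and $h=1/n$. Since $\sqrt d\le R\le2\sqrt d$, the hypotheses give $\delta\le c_\theta$, $G\le c_\theta R$, and $8G\lambda\le\sqrt h$. Propositions~\ref{prop:cross} and~\ref{prop:sat}(b) give the claim.

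Now consider a method for $\lambda=0$. By \eqref{eq:moreau},
\begin{equation}\label{eq:ratio}
e^{-\lambda G^2/2}\le\mathrm d\pi_\lambda/\mathrm d\pi\le e^{\lambda G^2/2}.
\end{equation}
Reweight the probability by $(\mathrm d\pi_\lambda/\mathrm d\pi)(X_0)$. This changes the initial law to $\pi_\lambda$, and $B$ remains a Brownian motion independent of $\F_0$. Proposition~\ref{prop:unsmoothed} then gives
$\Elin(N,\lambda)\le e^{\lambda G^2/4}\Elin(N,0)+4\lambda\sqrt{G^3R}$. Let $\lambda\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Here $h\le1/256$, $hL_\lambda\le1$, and $R\asymp\sqrt d$, so Theorem~\ref{thm:upper} gives the upper bound. For $f=|x|^2/2$ and $g=0$, we have $\|\widehat X_k\|^2\to d/(1-h/2)$ and $\|X_{kh}\|^2=d$. Hence every coupling has error at least $\sqrt d\,h/4$. If $dh\ge c$, this is also at least a constant times $d^{1/4}h^{3/4}$. If $dh\le c$, apply Theorem~\ref{thm:co}(a).

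(b) For the lower bound, apply Theorem~\ref{thm:lin} with $cG$ in place of $G$. For the upper bound, combine Theorem~\ref{thm:upper}, Proposition~\ref{prop:unsmoothed}, and \eqref{eq:ratio}. Since $G^2h\le dh\le1$, every resulting term is $O(Gd^{1/4}h^{3/4})$.
\end{proof}

\section{Bregman Estimates and Persistence of the Error}\label{sec:bregman}

\subsection{Arbitrary displacements}

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $X\sim\pi_\lambda$, and let $w$ be convex and $G$-Lipschitz. For $r,\eta>0$ and any random vector $V$, however it depends on $X$,
\begin{align}
\E\sup_{|v|\le r}D_w(X+v,X)&\le4GRr^2,\label{eq:max}\\
\E D_w(X+V,X)&\le\frac\eta h\|V\|^2+16\eta^{-2}G^3Rh^2.\label{eq:anyV}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi\sim N(0,I)$ be independent of $X$. The function $z\mapsto D_w(x+z,x)$ is convex and nonnegative. It is therefore at least $D_w(x+v,x)$ on a half-space whose boundary contains $v$. If $|v|\le r$, then $r\xi$ lies in this half-space with probability at least $\mathbb P(\xi_1\ge1)>1/8$. Thus the left side of \eqref{eq:max} is at most $8\,\E[w(X+r\xi)-w(X)]$.

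Let $w_s(x)=\E w(x+\sqrt{2s}\,\xi)$. Integration by parts gives
\[
\frac{\mathrm d}{\mathrm ds}\E w_s(X)=\E\tr\nabla^2w_s(X)=\ip{\nabla w_s}{\nabla U}_\lambda\le GR.
\]
Integrating up to $s=r^2/2$ proves \eqref{eq:max}. On the event $|V|>r$ we have $D_w(X+V,X)\le2G|V|\le2G|V|^2/r$. The choice $r=2Gh/\eta$ gives \eqref{eq:anyV}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:omega}]
The contribution of $f$ to $\omega$ is at most $8L_fh^2R^2$. The vector $4\chi$ is the average of
\[
6hb,\qquad12(\chi-\tfrac h2\nabla U),\qquad6h\nabla f.
\]
By convexity, it suffices to bound $\E D_{g_\lambda}(X+V,X)$ for each of these displacements $V$. The first is covered by \eqref{eq:max}, and the second by \eqref{eq:anyV} and \eqref{eq:chi}. In both cases we use $G^3R\le G^2R^2$.

For the third, put $t=6h$, $T(x)=x+t\nabla f(x)$, and $\mathsf D=\E D_{g_\lambda}(TX,X)<\infty$. The map $T$ is a $C^1$ diffeomorphism. Let $\varrho$ be the law of $TX$. Since $\ip{\nabla U}{\nabla f}_\lambda=\E\tr\nabla^2f(X)$ and $\|\nabla f\|\le2R$, a change of variables gives
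\[
\mathrm{KL}(\varrho\,|\,\pi_\lambda)=\E D_U(TX,X)+\E\bigl[t\tr\nabla^2f-\log\det(I+t\nabla^2f)\bigr](X)\le\mathsf D+3t^2L_fR^2.
\]
Let $\phi=\ip b{\nabla f}$. Because $|\nabla f(Tx)|\le7|\nabla f(x)|$, its $L^2$ norm is at most $CGR$ under both $\varrho$ and $\pi_\lambda$. Cauchy--Schwarz and $\int(\sqrt\varrho-\sqrt{\pi_\lambda})^2\le\mathrm{KL}(\varrho\,|\,\pi_\lambda)$ now give
\begin{align*}
\mathsf D&\le t\,\E\ip{b(TX)-b(X)}{\nabla f(X)}\le t\int\phi\dd(\varrho-\pi_\lambda)+2t^2GL_fR\\
&\le CtGR\,(\mathsf D+3t^2L_fR^2)^{1/2}+2t^2L_fR^2.
\end{align*}
Hence $\mathsf D\le Ct^2(L_f+G^2)R^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unsmoothed}]
Put $v=\lambda b(x)$. Using $b(x)\in\partial g(x-v)$ twice, we have
\begin{align*}
-\ip{b(x)-\nabla g(y)}{x-y}&\le g(x)-g(x-v)-\ip{b(x)}v\\
&\le g(x)-2g(x-v)+g(x-2v)\le D_g(x-2v,x).
\end{align*}
Apply \eqref{eq:max} with $w=g$ and $r=2\lambda G$. This gives
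$\frac12\frac{\mathrm d}{\mathrm dt}\|X_t-X^0_t\|^2\le-\|X_t-X_t^0\|^2+16G^3R\lambda^2$, and the claim follows.
\end{proof}

\subsection{Displacements chosen in advance}

From now on $f(x)=|x|^2/2$. A displacement fixed before the diffusion moves obeys a bound with no factor $R$. Write $\kappa=1+G^2$ and $s_n=\kappa nh$.

\begin{lemma}\label{lem:lag}
If $h\le\lambda$ and $s_n\le1$, then for all $x,v\in\R^d$,
\[
\frac1n\sum_{j=1}^n\E_xD_U(X_{jh}+v,X_{jh})\le C\kappa\,s_n^{-5/8}|v|^2.
\]
\end{lemma}

\begin{proof}
Let $\phi(y)=\ip{b(y+v)-b(y)}v$. Then $0\le h\phi\le|v|^2$ and $D_U(y+v,y)\le|v|^2/2+\phi(y)$.

Let $O$ be the Ornstein--Uhlenbeck process obtained by deleting $b$ from \eqref{eq:sde}. For $t\le1$, translating the density of $O_t$ by $v$ changes it by at most $C|v|/\sqrt t$ in $L^1$. Hence $\E\phi(O_t)\le CG|v|^2/\sqrt t$ from every starting point. For $\Sigma=h\sum_{j=1}^n\phi(O_{jh})$, this bound and the Markov property give
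\[
\E\Sigma\le Cs_n^{1/2}|v|^2,\qquad\E\Sigma^2\le\bigl(|v|^2+2Cs_n^{1/2}|v|^2\bigr)\E\Sigma\le Cs_n^{1/2}|v|^4.
\]
By interpolation, $\|\Sigma\|_{L^{4/3}}\le(\E\Sigma)^{1/2}(\E\Sigma^2)^{1/4}\le Cs_n^{3/8}|v|^2$. The Girsanov density of $X$ with respect to $O$ on $[0,nh]$ has fourth moment at most $e^{3G^2nh}\le e^3$. H\"older's inequality therefore gives $h\sum_j\E_x\phi(X_{jh})\le Cs_n^{3/8}|v|^2$. Divide by $nh=s_n/\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
We may assume that $\|Y_k\|$ is bounded. Fix a Banach limit, that is, a positive, normalized, shift-invariant linear functional on bounded sequences. Write $\EE F_k$ for its value at $(\E F_k)_k$; it lies between the lower and upper limits. Define
\[
\mathcal Y=\EE|Y_k|^2,\qquad\mathcal D=\EE\ip{\Delta_k}{Z_k}\ge0,\qquad\gamma_j=\EE\ip{\Delta_{k+j}}{Y_k}.
\]
By \eqref{eq:rec} and \eqref{eq:Mtilde},
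\begin{equation}\label{eq:wn}
w_n:=\EE|Y_{k+n}-Y_k|^2=2\mathcal Y-2\,\EE\ip{Y_{k+n}}{Y_k}=2h\sum_{j=0}^{n-1}\gamma_j.
\end{equation}
In particular, $\EE|\widetilde M_k|^2\le w_1=2h\gamma_0$. So it suffices to prove $\gamma_0\le C\kappa\mathcal Y$ under the assumption $\gamma_0>\omega+2^{20}G^3Rh^2$.

\medskip\noindent\textbf{Step 1: a lag of one step.}
By \eqref{eq:feedback}, $4(\mathcal D-\gamma_0)\le\mathcal D+\omega$, so $\mathcal D\le2\gamma_0$. Apply \eqref{eq:three} at step $k+1$ with $v=8(Y_{k+1}-Y_k)$, and then \eqref{eq:anyV} with $\eta=1/256$. This gives
\[
8(\gamma_0-\gamma_1)\le\mathcal D+\Bigl(32+\frac1{4h}\Bigr)w_1+2^{20}G^3Rh^2\le4\gamma_0.
\]
Consequently,
\begin{equation}\label{eq:g1}
\gamma_0\le2\gamma_1,\qquad\mathcal D\le4\gamma_1.
\end{equation}

\noindent\textbf{Step 2: averages over lags.}
Let $V_k$ be $\F_k$-measurable and bounded in $L^2$, and let $s_n\le1$. Since the coupling is co-adapted, Lemma~\ref{lem:lag} applies conditionally on $\F_k$. Together with \eqref{eq:three}, it shows that for every real $t$,
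\[
\frac tn\sum_{j=1}^n\EE\ip{\Delta_{k+j}}{V_k}\le\mathcal D+Ct^2\kappa s_n^{-5/8}\,\EE|V_k|^2.
\]
Optimizing over $t$ gives
\begin{equation}\label{eq:lagged}
\Bigl|\frac1n\sum_{j=1}^n\EE\ip{\Delta_{k+j}}{V_k}\Bigr|\le C\bigl(\kappa\mathcal D\,\EE|V_k|^2\bigr)^{1/2}s_n^{-5/16}.
\end{equation}

\noindent\textbf{Step 3: summation over dyadic lags.}
Put $\bar\gamma_n=n^{-1}\sum_{j=1}^n\gamma_j$ and $Q=(\kappa\mathcal D\mathcal Y)^{1/2}$. Taking $V_k=Y_k$ in \eqref{eq:lagged} gives $|\bar\gamma_n|\le CQs_n^{-5/16}$. Inserting this bound and $\gamma_0\le2\bar\gamma_1$ into \eqref{eq:wn} gives $\kappa w_n\le CQs_n^{11/16}$. Next, shift invariance and \eqref{eq:lagged} with $V_k=Y_k-Y_{k-n}$ give
\[
|\bar\gamma_n-\bar\gamma_{2n}|=\Bigl|\frac1{2n}\sum_{j=1}^n\EE\ip{\Delta_{k+j}}{Y_k-Y_{k-n}}\Bigr|\le C(\mathcal DQ)^{1/2}s_n^{1/32}.
\]
Let $n_*$ be the largest power of two with $s_{n_*}\le1$, so that $s_{n_*}>1/2$. Summing over $n=1,2,4,\dots,n_*/2$, we obtain
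\[
\gamma_1=\bar\gamma_1\le CQ+C(\mathcal DQ)^{1/2}.
\]
By \eqref{eq:g1}, this implies $\gamma_1\le CQ\le C(\kappa\gamma_1\mathcal Y)^{1/2}$. Hence $\gamma_0\le2\gamma_1\le C\kappa\mathcal Y$.
\end{proof}

\section{Short-Time Crossing for Polyhedral Penalties}\label{sec:cross}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
Put $r=\sqrt h$; in both cases we may assume $r\le1/R\le1$. Then $\lambda G^2\le1/8$, so \eqref{eq:ratio} gives $\pi_\lambda\ge\pi/2$. From a starting point $x$,
\begin{equation}\label{eq:step}
X_h=e^{-h}x+(1-e^{-2h})^{1/2}\xi+\mathsf r,\qquad\xi\sim N(0,I),\qquad|\mathsf r|\le Gh\le r.
\end{equation}
Steps 1 and 2 treat $g_\star$.

\medskip\noindent\textbf{Step 1: the mass near the kinks.}
Write $\ell(x)=\max_{a\in\mathcal C}\ip ax$. By maximality, every unit vector is within distance $1$ of $\mathcal C$, so $|x|/2\le\ell(x)\le|x|$. Distinct $a,a'\in\mathcal C$ satisfy $1/2\le\ip{a-a'}a\le2$.

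Let $\mathcal V_a$ be the open cone on which $a$ is the unique maximizer. For $x\in\mathcal V_a$, let $\gap(x)=\min_{a'\ne a}\ip{a-a'}x$. Define $\Omega_s=\bigcup_a(\mathcal V_a+sa)$. Since $a\in\mathcal V_a$, the union is disjoint and decreases with $s$. Moreover,
\[
\{\gap>2s\}\subset\Omega_s\subset\{\gap>s/2\}.
\]
On $\mathcal V_a$, translation by $sa$ increases $f+g_\star$ by exactly $s(\ell+G)+s^2/2$. Therefore
\begin{equation}\label{eq:laplace}
\pi(\Omega_s)=\E e^{-sW-s^2/2},\qquad W=\ell(X)+G,\qquad X\sim\pi.
\end{equation}

Integration by parts against the fields $x$ and $|x|^2x$ gives
\[
\E|X|^2+G\,\E\ell(X)=d,\qquad\E|X|^4\le(d+2)\E|X|^2\le d(d+2).
\]
Hence $\E W^2\ge\max\{G^2,d/4\}\ge cR^2$ and $\E W^4\le CR^4$. The Paley--Zygmund and Markov inequalities give $\mathbb P(cR\le W\le CR)\ge c$. Since $rR\le1$, equation \eqref{eq:laplace} yields
\begin{equation}\label{eq:layer}
\pi(r/4<\gap\le2r)\ge\pi(\Omega_{r/2})-\pi(\Omega_r)\ge\E\bigl[e^{-rW/2-r^2/8}(1-e^{-rW/2})\bigr]\ge cRr.
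\end{equation}

\noindent\textbf{Step 2: each crossing changes the drift by at least $G/2$.}
Let $x\in\mathcal V_a$ satisfy $r/4<\gap(x)\le2r$, and let $a'$ attain the gap. Since $\gap(x)>2\lambda G$, the point $x-\lambda Ga$ lies in $\mathcal V_a$. By \eqref{eq:moreau}, $b(x)=Ga$.

By \eqref{eq:step} and $1\le|a'-a|\le2$, the event $\ip{a'-a}{X_h}\ge r$ has probability at least $c$. On this event, the point $p=X_h-\lambda b(X_h)$ satisfies $\ip{a'-a}p\ge r-2\lambda G>0$. Thus $a$ is not a maximizer at $p$, and
\[
b(X_h)\in\partial g_\star(p)\subset G\operatorname{conv}(\mathcal C\setminus\{a\}).
\]
It follows that $\ip{b(X_h)}a\le G/2$, so $|b(X_h)-b(x)|\ge G/2$. With \eqref{eq:layer}, this proves $\Gamma(h)\ge cG^2R\sqrt h$.

\medskip\noindent\textbf{Step 3: a fixed polyhedral penalty.}
Two of the full-dimensional cells on which $g$ is affine share a facet. Choose a ball, centered in the relative interior of this facet, that meets only these two cells. For small $h$, consider the points of the concentric ball of half the radius that are at distance at least $r>\lambda G$ from the facet. At such a point, \eqref{eq:moreau} shows that $b$ equals the gradient of $g$ on its cell.

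The points of the ball of quarter radius at distance between $r$ and $2r$ from the facet have $\pi_\lambda$-mass at least $c_gr$. By \eqref{eq:step}, from each of them $X_h$ lands, with probability at least $c_g$, in the half-radius ball at distance at least $r$ on the other side. Hence $\Gamma(h)\ge c_g\sqrt h$.
\end{proof}

\section{From Crossing to Lower Bounds}\label{sec:spectral}

\subsection{The derivative flow}

Define $\Phi_{s,t}$ by $\partial_t\Phi_{s,t}=-H(X_t)\Phi_{s,t}$ and $\Phi_{s,s}=I$. Then $|\Phi_{s,t}|_\op\le1$ and $\partial_s\Phi_{s,t}=\Phi_{s,t}H(X_s)$. We use the chain rule and the Bismut--Elworthy--Li formula \cite{EL}:
\begin{align}
\nabla P_t\phi(x)&=e^{-t}\,\E_x[\nabla\phi(X_t)\Phi_{0,t}]&&(\phi\text{ Lipschitz}),\label{eq:chain}\\
\sqrt2\,t\,\nabla P_t\phi(x)&=\E_x\Bigl[\phi(X_t)\Bigl(\int_0^te^{-s}\Phi_{0,s}^\top\dd B_s\Bigr)^{\!\top}\Bigr]&&(\phi\in L^2(\pi_\lambda)).\label{eq:BEL}
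\end{align}
Appendix~\ref{app} justifies them for a drift that is only Lipschitz. In particular, \eqref{eq:BEL} gives $|\nabla P_tb|_\op\le G/\sqrt{2t}$.

\begin{lemma}\label{lem:flow}
Let $0<t\le1$ and $\epsilon_t=\min\{G\sqrt t,G/R\}^{1/2}$. Then
\begin{align}
\E|(I-\Phi_{0,t})H(X_0)|_*+\int|P_tH-e^t\nabla P_tb|_*\dd\pi_\lambda&\le CGR\,\epsilon_t,\label{eq:nuc}\\
\E|I-\Phi_{0,t}|^2&\le Ct\,\Gamma(t),\label{eq:HS}\\
\int\bigl|\E_x[\phi(X_t)B_t^\top]-\sqrt2\,t\,\nabla P_t\phi(x)\bigr|^2\pi_\lambda(\mathrm dx)&\le Ct(t+G\sqrt t)\,\Gamma_\phi(t).\label{eq:cov}
\end{align}
\end{lemma}

\begin{proof}
Differentiating $e^tP_t\id=\id-\int_0^te^sP_sb\dd s$ gives $I-\E_x\Phi_{0,t}=\int_0^te^s\nabla P_sb(x)\dd s$. By \eqref{eq:spec}, it follows that
\begin{equation}\label{eq:meanflow}
|I-\E_x\Phi_{0,t}|_\op\le4G\sqrt t,\qquad\E\ip{H(X_0)}{I-\Phi_{0,t}}=\int_0^te^s\!\int re^{-sr}\nu(\mathrm dr)\dd s\le2\Gamma(t).
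\end{equation}
We use two further facts. Every contraction $\Phi$ satisfies
\begin{equation}\label{eq:contr}
(I-\Phi)^\top(I-\Phi)\preceq2I-\Phi-\Phi^\top.
\end{equation}
Also, by time reversal, $(X_t,\Phi_{0,t}^\top)$ has the same law as $(X_0,\Phi_{0,t})$.

From \eqref{eq:meanflow} and \eqref{eq:contr}, $\E|(I-\Phi_{0,t})H(X_0)^{1/2}|^2\le4\Gamma(t)$. By Cauchy--Schwarz, the first term of \eqref{eq:nuc} is at most $(4\Gamma(t)GR)^{1/2}$. This is at most $CGR\epsilon_t$, by \eqref{eq:stationary} and $\Gamma\le4G^2$. By \eqref{eq:chain}, the second term is at most $\E|H(X_t)(I-\Phi_{0,t})|_*$, which equals the first term by time reversal.

For \eqref{eq:HS}, note that
\[
\partial_t|I-\Phi_{0,t}|^2=2\ip{I-\Phi_{0,t}}{H(X_t)\Phi_{0,t}}\le2\ip{I-\Phi_{0,t}}{H(X_t)}.
\]
The expectation of the right side is at most $4\Gamma(t)$, by time reversal and \eqref{eq:meanflow}. Integrate, using that $\Gamma$ is nondecreasing.

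By \eqref{eq:BEL}, the matrix in \eqref{eq:cov} equals $\E_x[(\phi(X_t)-\phi(x))\Xi^\top]$, where $\Xi=\int_0^t(I-e^{-s}\Phi_{0,s})^\top\mathrm dB_s$. It\^o's isometry, \eqref{eq:contr}, and \eqref{eq:meanflow} give $\E_x\Xi\Xi^\top\preceq2t(t+4G\sqrt t)I$. Apply Cauchy--Schwarz to each row.
\end{proof}

\subsection{A test field at the scale of one step}

Assume from now on that $(g,\lambda,h)$ is $\theta$-saturated and $\delta\le1$. Define
\[
\Pi=\nabla P_hb,\qquad\Lambda(t)=\int re^{-tr}\nu(\mathrm dr)\le\frac{\Gamma(t)}{2t}\le CS\sqrt{h/t}.
\]
Then
\begin{equation}\label{eq:Pi}
|\Pi|_\op\le G/\sqrt h,\qquad\|\Pi\|^2\le CS,\qquad\ip\Pi{\nabla P_tb}_\lambda=\Lambda(h+t).
\end{equation}
In particular, pairing either error in \eqref{eq:nuc} with $\Pi$ costs at most $CS\epsilon_t$.

\begin{lemma}\label{lem:band}
For every continuous $q:(0,\infty)\to(0,\infty)$, we have $\int r\,q(hr)\,\nu(\mathrm dr)\ge c_{\theta,q}S$.
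\end{lemma}

\begin{proof}
Saturation means $\int(1-e^{-hr})\nu(\mathrm dr)\ge\theta hS/2$. Let $\alpha>1$. The region $hr>\alpha$ contributes at most $\Gamma(h/\alpha)$, and the region $hr<1/\alpha$ contributes at most $\Gamma(\alpha h)/\alpha$. By \eqref{eq:stationary}, both are at most $ChS/\sqrt\alpha$. Taking $\alpha=C/\theta^2$ leaves $\nu$-mass at least $\theta hS/4$ on $\{1/\alpha\le hr\le\alpha\}$.
\end{proof}

\subsection{The covariance mismatch}

\begin{proof}[Proof of Proposition~\ref{prop:sat}(a)]
\textbf{Step 1: the local error is correlated with the noise.}
Let $K(x)=\E_x[M_1B_h^\top]$. By \eqref{eq:M},
\[
K(x)=\E_x[\chi(X_h)B_h^\top]-\int_0^h\E_x[\nabla U(X_s)B_s^\top]\dd s.
\]
Apply \eqref{eq:cov} to each term, and use \eqref{eq:modU}, \eqref{eq:chi}, and \eqref{eq:delta}. The result is
\begin{equation}\label{eq:K}
\|K+\sqrt2\,h^2\,\nabla\mu(hA)\nabla U\|\le Ch^2\sqrt{\delta S},
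\end{equation}
where
\[
\mu(u)=\int_0^1se^{-su}\dd s-e^{-u}\psi(u)=\frac{1-e^{-u}}{u^2}-\frac1{e^u-1}.
\]
This multiplier is strictly positive for $u>0$, because $(1-e^{-u})(e^u-1)=4\sinh^2(u/2)>u^2$. Also $\mu(u)\le\min\{1,u^{-2}\}$. Write $\nabla U=\id+b$. By \eqref{eq:spec} and Lemma~\ref{lem:band},
\[
\|\nabla\mu(hA)\id\|^2\le d\le\delta S,\qquad\|\nabla\mu(hA)b\|^2\le C\frac{\Gamma(h)}h\le CS,\qquad\ip\Pi{\nabla\mu(hA)b}_\lambda\ge c_\theta S.
\]
Split $\Pi=\Pi^{\mathrm s}+\Pi^{\mathrm a}$ into its symmetric and antisymmetric parts. Since $P_hH$ is symmetric, \eqref{eq:nuc} gives
\[
\|\Pi^{\mathrm a}\|^2=\ip{\Pi^{\mathrm a}}{\Pi-e^{-h}P_hH}_\lambda\le C\sqrt\delta\,S.
\]
For $\delta\le c_\theta$, these estimates and \eqref{eq:K} yield
\begin{equation}\label{eq:mismatch}
-\ip{\Pi^{\mathrm s}}K_\lambda\ge c_\theta h^2S.
\end{equation}

\noindent\textbf{Step 2: no coupling cancels this correlation.}
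Fix $k$, evaluate $\Pi^{\mathrm s}$ at $X_{kh}$, and drop the index $k+1$. Given $\F_k$, the vectors $\beta$ and $\widehat\beta$ have the same law. Since $\Pi^{\mathrm s}$ is symmetric,
\[
\E\ip{\beta-\widehat\beta}{\Pi^{\mathrm s}(\beta+\widehat\beta)}=\E\ip\beta{\Pi^{\mathrm s}\beta}-\E\ip{\widehat\beta}{\Pi^{\mathrm s}\widehat\beta}=0,
\]
whatever their joint law. With \eqref{eq:Mtilde}, this gives
\[
\E\ip{\widetilde M}{\Pi^{\mathrm s}(\beta+\widehat\beta)}=\E\ip M{\Pi^{\mathrm s}(\beta+\widehat\beta)}=2\ip{\Pi^{\mathrm s}}K_\lambda-2^{-1/2}\,\E\ip M{\Pi^{\mathrm s}(\widetilde M-M)}.
\]
We have $\|\Pi^{\mathrm s}(\beta+\widehat\beta)\|\le C\sqrt{hS}$ and $\|M\|^2\le Ch^3S$. By \eqref{eq:Pi} and \eqref{eq:mismatch},
\[
c_\theta h^2S\le C\sqrt{hS}\,\|\widetilde M\|+\frac G{\sqrt h}\|M\|\bigl(\|M\|+\|\widetilde M\|\bigr)\le C\sqrt{hS}\,\|\widetilde M\|+C\delta h^2S.
\]
Absorb the last term and square.
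\end{proof}

\subsection{The unobserved Haar coefficients}

\begin{proof}[Proof of Proposition~\ref{prop:sat}(b)]
\textbf{Step 1: Gaussian integration by parts.}
For $0\le k<n$, let $t_k=kh$. Let $v_k(s)=h^{-1/2}\min\{s-t_k,t_{k+1}-s\}$ on $[t_k,t_{k+1}]$, and $v_k=0$ elsewhere. The functions $-v_k'$ are orthonormal, so the vectors $\zeta_k=-\int v_k'\dd B$ are independent standard Gaussians. They are independent of the $\sigma$-field $\mathcal G_0$ generated by $\F_0$ and the path $B+\sum_kv_k\zeta_k$.

Fix an $N$-measurement method. Let $\mathsf P$ be the orthogonal projection of $\R^n$ onto the span of the $N$ vectors $(\int u_jv_k')_k$. The output is measurable with respect to $\mathcal G=\mathcal G_0\vee\sigma(\mathsf P\zeta)$. Its error is therefore at least $\|X_1-F\|$, where $F=\E[X_1\mid\mathcal G]$.

The Jacobian of $X_1$ with respect to $\zeta_k$ is
\begin{equation}\label{eq:J}
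J_k=-\sqrt2\int v_k'(s)\,e^{s-1}\Phi_{s,1}\dd s=\sqrt2\int v_k(s)\,e^{s-1}\Phi_{s,1}\bigl(I+H(X_s)\bigr)\dd s.
\end{equation}
The Jacobian of $F$ is $\sum_l\mathsf P_{kl}\E[J_l\mid\mathcal G]$. Put $\Pi_k=\Pi(X_{t_k})$, which does not depend on $\zeta_l$ for $l\ge k$, and let $V=\sum_k\Pi_k\zeta_k$. Then $\|V\|^2\le CnS$. Gaussian integration by parts and Cauchy--Schwarz give
\begin{equation}\label{eq:dual}
\E\ip{X_1-F}V\ge\sum_k\E\ip{\Pi_k}{J_k}-\Bigl(\sum_{k,l}\mathsf P_{kl}\,\E\ip{\Pi_k}{\Pi_l}\Bigr)^{1/2}\Bigl(\sum_k\E|J_k|^2\Bigr)^{1/2}.
\end{equation}

\noindent\textbf{Step 2: the sensitivities $J_k$.}
Let $s=t_k+u$ with $0<u<h$. Use $|\Phi_{s,1}|\le\sqrt d$, then both parts of \eqref{eq:nuc}, and then \eqref{eq:Pi}:
\begin{align*}
\E\ip{\Pi_k}{\Phi_{s,1}(I+H(X_s))}&\ge\ip\Pi{P_uH}_\lambda-C\sqrt{Sd}-CS\epsilon_1\\
&\ge\Lambda(2h)-CS\bigl(\sqrt\delta+\sqrt{G/R}\bigr).
\end{align*}
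By Lemma~\ref{lem:band}, this is at least $c_\theta S$ when $\delta$ and $G/R$ are small. Since $v_k\ge0$ and $\int v_k=h^{3/2}/4$,
\begin{equation}\label{eq:Jlow}
\E\ip{\Pi_k}{J_k}\ge c_\theta h^{3/2}S.
\end{equation}
In the first integral of \eqref{eq:J}, we may subtract from $e^{s-1}\Phi_{s,1}$ its value at $s=t_{k+1}$, because $\int v_k'=0$. Cauchy--Schwarz and \eqref{eq:HS} then give
\begin{equation}\label{eq:Jup}
\E|J_k|^2\le2\int_0^h\E|I-e^{-u}\Phi_{0,u}|^2\dd u\le Ch\bigl(h^2d+h\Gamma(h)\bigr)\le Ch^3S.
\end{equation}

\noindent\textbf{Step 3: the sequence $(\Pi_k)$ avoids every small subspace.}
Let $\rho\in[2h,1]$ and $t=h/\rho$. By \eqref{eq:nuc}, we can replace $P_t\Pi$ first by $e^{-h}P_{t+h}H$ and then by $e^t\nabla P_{t+h}b$. Therefore
\[
\nu_\Pi([0,1/t])\le e\,\ip\Pi{P_t\Pi}_\lambda\le C\Lambda(t)+CS\epsilon_{2t}\le CS\bigl(\rho^{1/2}+\delta^{1/2}\rho^{-1/4}\bigr).
\]
The matrix $\mathsf C_r=(e^{-|k-l|hr})_{k,l}$ is positive semidefinite with trace $n$. For $r>1/t$, its row sums, and hence its operator norm, are at most $3/\rho$. Since $\mathsf P$ has rank at most $N$,
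\begin{equation}\label{eq:proj}
\sum_{k,l}\mathsf P_{kl}\,\E\ip{\Pi_k}{\Pi_l}=\int\tr(\mathsf P\mathsf C_r)\,\nu_\Pi(\mathrm dr)\le CnS\Bigl(\rho^{1/2}+\delta^{1/2}\rho^{-1/4}+\frac N{n\rho}\Bigr).
\end{equation}
Choose $\rho$ small in terms of $\theta$, and then require $\delta$ and $N/n$ to be small in terms of $\rho$. This also ensures $2h\le\rho$. Inserting \eqref{eq:Jlow}--\eqref{eq:proj} into \eqref{eq:dual} gives
\[
C\sqrt{nS}\,\|X_1-F\|\ge c_\theta nh^{3/2}S.
\]
Hence $\|X_1-F\|^2\ge c_\theta nh^3S=c_\theta h^2S$.
\end{proof}

\section{Conclusion}

The shared-noise error of MYULA has the sharp leading term $G\sqrt R\,h^{3/4}$. No co-adapted coupling improves its exponent, and no nonadaptive integrator improves its dependence on $h$, $G$, or $R$. The rate $\varepsilon^{-4/3}$ is thus the true cost of following the diffusion in these models, even though sampling its invariant law is cheaper. One gap remains. For large $G$, our lower bound for arbitrary co-adapted couplings is smaller than the shared-noise error by a factor of order $G$, and we do not know whether some coupling achieves this gain.

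\appendix

\section{Derivative Formulas for Lipschitz Drift}\label{app}

Formulas \eqref{eq:chain}, \eqref{eq:BEL}, and \eqref{eq:J} are classical when $b$ is smooth with bounded derivatives and $\phi$ is smooth and Lipschitz. In general, let $b_i$ be mollifications of $b$, with Jacobians $H_i$, solutions $X^i$, and flows $\Phi^i$. Then $b_i\to b$ uniformly, $|b_i|\le G$, and $H_i\to H$ almost everywhere and boundedly. By Gronwall's inequality, $X^i\to X$ uniformly on bounded time intervals.

Fix a starting point and $t>0$. By Girsanov's theorem, the laws of $X_t^i$ and $X_t$ have densities with respect to one Gaussian measure, and these densities are uniformly bounded in $L^2$. Approximating $H$ in $L^2$ of that Gaussian by a bounded continuous field shows that $H_i(X_t^i)\to H(X_t)$ in $L^1$. Hence $\Phi^i\to\Phi$ in probability and boundedly. The three formulas pass to the limit as identities for weak derivatives. A further mollification extends \eqref{eq:chain} to Lipschitz $\phi$. Both sides of \eqref{eq:BEL} are continuous in $\phi\in L^2(\pi_\lambda)$, so that formula extends by density.

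\end{document}
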